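# BREAKDOWN POINT VERSUS SAMPLE SIZE IN SPARSE GAUSSIAN REGRESSION: POLYNOMIAL-TIME ESTIMATORS AND MATCHING STATISTICAL QUERY BOUNDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how many outlying responses a computationally feasible variable selection method can tolerate. The model has $p$ normal covariates with an unknown, well-conditioned covariance matrix, $k$ nonzero coefficients, and a fraction $\varepsilon$ of responses replaced by an adversary. The answer depends on constants $\varepsilon_1\le\varepsilon_2\le\cdots$ defined by a one-dimensional moment problem. If $\varepsilon<\min(\varepsilon_m,1/2)$, a polynomial-time iterated screening estimator attains an error of the order of the noise level from $O((k\log p)^m)$ observations. If $\varepsilon>\varepsilon_m$, $p\ge 2k^2$ and the signal-to-noise ratio is at most polynomial in $p$, then statistical query algorithms with polynomially many queries need nearly $k^{m+1}$ observations. A parallel bound holds for low-degree tests. We show that $\varepsilon_1\approx0.239$ is exactly the breakdown point of least absolute deviations, so statistical query algorithms cannot improve on that method with substantially fewer than $k^2$ observations. We also show that $0.26\le\varepsilon_2<0.318$ and $\varepsilon_{10}\ge1/2$. The lower bounds concern these two computational models, not all polynomial-time algorithms.

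*Key words and phrases:* Breakdown point, Hermite polynomial, least absolute deviations, rank correlation, SIS, statistical query, variable selection.

## 1. Introduction

Datasets with far more covariates than observations are now routine, and they are seldom clean. An analyst must select a few variables, must do so in reasonable time, and must not be misled by responses that are grossly wrong. It is important to know how far these three demands are compatible.

Nonconcave penalties (Fan and Li (2001)) and sure independence screening (SIS; Fan and Lv (2008)) address the first two. Li, Peng and Zhu (2011) added the third. They proposed to screen by Kendall's rank correlation (RSIS), and then to minimize a penalized convex loss such as least absolute deviations (LAD). Their theory treats independent errors and a moderate number of covariates. The resistance of the two-step procedure to outliers was supported by simulation, and they left open how reliable robust methods are in ultra-high dimension. Later theory includes Li et al. (2012) for the screening step and Loh (2017) for the fitting step.

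The classical measure of reliability is the breakdown point (Donoho and Huber (1983)). Least median of squares (Rousseeuw (1984)) attains $1/2$, but requires a combinatorial search. For normal covariates and adversarial responses, Dwork, McSherry and Talwar (2007) proved that LAD corrects a fraction of about $0.239$ and no more. Karmalkar and Price (2019) obtained the same threshold for $k$-sparse regression with $O(k\log(p/k))$ observations. The guarantees of Bhatia, Jain and Kar (2015) and Dalalyan and Thompson (2019) concern smaller fractions. The $L_q$ losses approach $1/2$ as $q\to0$ (Wang, Xu and Tang (2011)), but they are not convex. List-decoding methods (Karmalkar, Klivans and Kothari (2019)) tolerate large fractions with a sample size polynomial in $p$. When covariates are also corrupted, the efficient methods of Liu et al. (2020) and Liu and Novikov (2024) use at least $k^2$ observations, and Brennan and Bresler (2020) give evidence that this is necessary.

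Three questions remain for outlying responses. First, what is the breakdown point of the two-step procedure? Second, is $0.239$ a defect of LAD, or a limit on efficient computation? Third, if it is a limit, how many more observations are needed to pass it?

We answer these questions for normal covariates. With independent covariates, RSIS breaks down at a fraction of order at most $k^{-1/2}$. For general procedures the answer is a staircase with steps at constants $\varepsilon_m$. When the covariance matrix is well conditioned, $O((k\log p)^m)$ observations suffice in polynomial time for $\varepsilon<\min(\varepsilon_m,1/2)$. When $p\ge2k^2$ and $\varepsilon>\varepsilon_m$, nearly $k^{m+1}$ observations are necessary for efficient statistical query algorithms (at polynomial signal-to-noise ratio) and for low-degree tests. The first step is exactly the LAD constant. Exhaustive search needs only $O(k\log p)$ observations for every $\varepsilon<1/2$, so the staircase is a computational phenomenon.

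Several of our tools are borrowed. Lower bounds from matched moments go back to Diakonikolas, Kane and Stewart (2017), and were applied to list-decodable regression by Diakonikolas et al. (2021). Our matching condition says that a single-index model has a large generative exponent, in the sense of Damian et al. (2024). Chen et al. (2025) relate that exponent to powers of $k$ in sparse single-index models, and Arpino and Venkataramanan (2023) find a $k^2$ barrier for balanced mixtures of sparse regressions. Our estimator uses tensor unfolding (Richard and Montanari (2014)) and an iterative search for directions related to that of Diakonikolas et al. (2025). What is new is the extremal problem that converts an outlier budget into an exponent, its connection with the LAD constant, and the proof that matched moments are the only obstacle, whatever the adversary does.

Section 2 defines the thresholds and the estimator and states the main theorems. Section 3 treats RSIS and convex losses. Section 4 discusses computation, Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the Appendix.

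## 2. Sparse Regression with Outlying Responses

### 2.1. Model and thresholds

We observe $(\mathbf x_i,y_i)$, $1\le i\le n$, with $\mathbf x_i\in\mathbb R^p$ and $p\ge3$. Write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. We use two conditions.

(C1) The $\mathbf x_i$ are independent $N(0,\Sigma)$, and the eigenvalues of the unknown matrix $\Sigma$ lie in $[1/\kappa,\kappa]$.

(C2) The vector $\beta$ has at most $k$ nonzero entries, and $|y_i-\mathbf x_i^T\beta|\le\sigma$ for all but at most $\varepsilon n$ indices $i$.

Both the positions and the values of the outliers may depend on the whole design. Condition (C2) covers random errors with any distribution: take $\sigma$ to be a high quantile of their absolute values and increase $\varepsilon$ slightly.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $H_1(z)=z$, $H_2(z)=z^2-1,\dots$ be the Hermite polynomials, and put $h_l=H_l/\sqrt{l!}$. Call a pair of real random variables $(Z,Y)$ *$m$-matched* if $Z\sim N(0,1)$ and
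$$E\{H_l(Z)\mid Y\}=0,\qquad l=1,\dots,m. \tag{2.1}$$
Define
$$\varepsilon_m=\inf\{P(Y\ne Z):(Z,Y)\text{ is }m\text{-matched}\}. \tag{2.2}$$
Thus $\varepsilon_m$ is the least probability with which a normal variable must be altered so that the altered value says nothing about its first $m$ moments. These constants are nondecreasing in $m$.

### 2.2. Iterated screening

For a symmetric matrix $\Gamma$, define symmetric tensors $W_l(\mathbf x;\Gamma)$ by
$$\exp\left(u^T\mathbf x-\tfrac12u^T\Gamma u\right)=\sum_{l\ge0}\frac{\langle W_l(\mathbf x;\Gamma),u^{\otimes l}\rangle}{l!}. \tag{2.3}$$
For example, $W_1=\mathbf x$ and $W_2=\mathbf x\mathbf x^T-\Gamma$. If $v^T\Gamma v=1$, then $\langle W_l(\mathbf x;\Gamma),v^{\otimes l}\rangle=H_l(\mathbf x^Tv)$.

Let $\hat\Sigma=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. For a vector $b$, put $r_i=y_i-\mathbf x_i^Tb$, and let $\operatorname{med}(b)$ be the $\lceil n/2\rceil$th smallest of the $|r_i|$.

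The procedure uses constants $\eta,\gamma,I,J,L$ and sizes $k_1=O(k)$ and $K=O(k^m)$, all fixed in the proof of Theorem 1. Let $\Pi$ keep the $k_1$ entries of a vector that are largest in absolute value.

Given $b$, carry out the following steps for every scale $s=\operatorname{med}(b)(1+\eta)^\nu$ with integer $|\nu|\le I$, and all integers $1\le j\le1/\eta$ and $1\le l\le m$.

1. Compute the screening utilities
$$T=\frac1n\sum_{i=1}^n\tanh^j(r_i/s)\,W_l(\mathbf x_i;\hat\Sigma). \tag{2.4}$$
2. Keep the $K$ entries of $T$ that are largest in absolute value, and set the others to zero.
3. Arrange the result as a $p\times p^{l-1}$ matrix. For each of its $J$ leading left singular vectors $u$, form the two candidates $\Pi(b\pm\gamma su)$.

Let $\mathcal L(b)$ consist of $b$ and all these candidates; if $\operatorname{med}(b)=0$, it consists of $b$ alone. For $l=1$, steps 1 and 2 are marginal screening of a bounded function of the residuals. For $l>1$, they screen products of $l$ covariates.

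Start from $\hat\beta^{(0)}=0$. In round $t$, apply $\mathcal L$ recursively $L$ times to $\hat\beta^{(t-1)}$. Let $\hat\beta^{(t)}$ be a member of the resulting list with the smallest value of $\operatorname{med}$.

### 2.3. Theoretical properties

**Theorem 1.** *Let $m\ge1$ and $\varepsilon<\min(\varepsilon_m,1/2)$, and assume* (C1). *There is a constant $C=C(m,\varepsilon,\kappa)$ such that, if $n\ge C(k\log p)^m$, the following holds with probability at least $1-C/p$. For all $\beta$, $\sigma\ge0$ and responses satisfying* (C2), *and all $t\ge1$,*
$$\|\hat\beta^{(t)}-\beta\|\le C\sigma+2^{-t}\|\beta\|. \tag{2.5}$$
*Each round takes time polynomial in $n$ and $p$.*

Suppose that $\beta$ has exactly $k$ nonzero entries, each exceeding twice the bound (2.5) in absolute value. Then the $k$ largest entries of $\hat\beta^{(t)}$ identify the true model, and any estimator refitted on them equals its oracle version.

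The proof also shows that least median of squares over $k$-sparse vectors has error $O(\sigma)$ for every $\varepsilon<1/2$ once $n\ge Ck\log p$. No estimator can pass $1/2$, since half of the responses could then follow a second model.

For the converse we use the statistical query model of Feldman et al. (2017). An algorithm adaptively submits functions $f:\mathbb R^{p+1}\to[0,1]$ of one observation. If $f$ has mean $\mu$, the oracle $\mathrm{VSTAT}(n)$ may return any number within
$$\max\left[1/n,\ \{\mu(1-\mu)/n\}^{1/2}\right]$$
of $\mu$. This is the accuracy of an average of $n$ observations. Computation between queries is unrestricted. We also consider low-degree polynomial tests (Kunisky, Wein and Bandeira (2022)).

Let $\mathcal V$ be the set of vectors with $k$ entries equal to $k^{-1/2}$ and the others zero.

**Theorem 2.** *Let $m\ge1$ and $\varepsilon>\varepsilon_m$. There are constants $A,c>0$, depending only on $m$ and $\varepsilon$, with the following property. For all $R,\sigma>0$ there are laws $P_v$, $v\in\mathcal V$, of $(\mathbf x,y)$ such that $\mathbf x\sim N(0,I_p)$ and $n$ independent draws satisfy* (C2) *with $\beta=Rv$ with probability at least $1-e^{-cn}$. If $p\ge2k^2$, $D\ge1$ is an integer, and*
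$$n\le\{k/(4D)\}^{m+1}, \tag{2.6}$$
*then these laws satisfy the following.*

(i) (Statistical queries) *For every algorithm making at most $q$ queries to $\mathrm{VSTAT}(n)$, there are $v\in\mathcal V$ and valid answers under $P_v$ for which*
$$P(\|\hat\beta-Rv\|<R/2)\le(1+4AnqR/\sigma)(2k/p)^{D+1}.$$
*The same bound holds for the probability of selecting the true model.*

(ii) (Low-degree tests) *Let $E_1$ refer to $n$ draws from $P_v$, with $v$ uniform on $\mathcal V$. Let $E_0$ refer to $n$ draws from the law $P_0$ that has the same marginals but makes $y$ independent of $\mathbf x$. If $f$ is a polynomial of degree at most $D$ in the covariates, whose coefficients are square integrable functions of the responses, then*
$$(E_1f-E_0f)^2\le2n(2D/k)^{m+1}\operatorname{Var}_0(f).$$

The adversary in Theorem 2 treats the observations independently, while Theorem 1 allows it to see the entire sample. The two thresholds nevertheless coincide.

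**Corollary 1.** *Fix a noninteger $\alpha>1$ and let $m=\lfloor\alpha\rfloor$. Suppose that $k\to\infty$, $n=\lceil k^\alpha\rceil$, $p\ge2k^2$ and $\log p=k^{o(1)}$.*

(i) *If $\varepsilon<\min(\varepsilon_m,1/2)$, then under* (C1) *and* (C2) *the bound* (2.5) *holds with probability tending to one.*

(ii) *If $\varepsilon>\varepsilon_m$ and $R/\sigma\le p^{O(1)}$, then there is $c'>0$ such that an algorithm using $\mathrm{VSTAT}(n)$ needs at least $p^{k^{c'}}$ queries to attain an error below $R/2$ with probability $1/2$ under every $P_v$.*

This follows from Theorem 1, and from Theorem 2 with $D$ of order $k^{1-\alpha/(m+1)}$. In this sense the breakdown point of efficient estimation from $k^\alpha$ observations is $\min(\varepsilon_{\lfloor\alpha\rfloor},1/2)$.

## 3. Breakdown of Rank Screening and Convex M-estimation

RSIS retains the $d$ covariates with the largest values of $|\omega_j|$, where
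$$\omega_j=\frac1{n(n-1)}\sum_{i\ne i'}I(x_{ij}<x_{i'j})I(y_i<y_{i'})-\frac14 .$$
Let $\varrho$ be the smallest absolute correlation between an active covariate and the uncontaminated response. If $\Sigma=I_p$ and there are $k$ active covariates, then $\varrho\le k^{-1/2}$.

**Proposition 1.** *Suppose that $\Sigma=I_p$, and that the uncontaminated errors are i.i.d. normal and independent of the covariates. Suppose that there are $k\to\infty$ active covariates, $n\varrho^2/\log p\to\infty$, and $k\le d\le(p-k)/2$. There is an absolute constant $C$ such that, with probability tending to one,*

(i) *RSIS retains all active covariates after any replacement of at most $\varrho n/20$ responses;*

(ii) *some replacement of at most $C\varrho n$ responses makes RSIS discard an active covariate.*

No second stage can restore a discarded variable, so the two-step procedure has a vanishing breakdown point as a model selector. This is why the screening in Section 2.2 is iterated. The second stage has a ceiling of its own.

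**Proposition 2.** *Let $\varepsilon>\varepsilon_1$, and let $P_v$ be the laws of Theorem 2 with $m=1$. For every convex loss $\rho$ and every penalty that is smallest at zero, $b=0$ minimizes $E\rho(y-\mathbf x^Tb)+\operatorname{pen}(b)$, however large $R$ is.*

Thus no choice of convex loss or nonconcave penalty passes $\varepsilon_1$, even at the population level. Theorem 1 passes it once $n\ge C(k\log p)^2$.

## 4. Practical Issues Surrounding Iterated Screening

The estimator needs $m$, $\varepsilon$, $\kappa$ and an upper bound on the number of nonzero coefficients. It does not need $\sigma$ or $\Sigma$. A round takes $O(np^m)$ arithmetic operations, together with a bounded number of singular value decompositions of matrices with $O(k^m)$ nonzero entries. About $\log_2(\|\beta\|/\sigma)$ rounds reach the noise level.

The constant $\eta$ comes from a compactness argument, and the lists, although bounded, are large. The estimator shows what polynomial time can achieve, and we make no claim about its performance in small samples.

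## 5. Numerical Values of the Thresholds

**Theorem 3.** *The constants* (2.2) *satisfy*
$$\varepsilon_1=2\Phi\left(-\sqrt{2\log2}\right)=0.2390\ldots,\qquad 0.26\le\varepsilon_2\le2\Phi(-1)=0.3173\ldots,$$
*and also $\varepsilon_4\ge1/3$ and $\varepsilon_{10}\ge1/2$.*

The first value is the constant of Dwork, McSherry and Talwar (2007). Table 1 combines Theorems 1–3.

Table 1. The exponent $m$ for which about $k^m$ observations are sufficient in polynomial time, and necessary for statistical query algorithms, in the setting of Corollary 1.

| Fraction of outliers | Exponent |
|---|---|
| $\varepsilon<0.239$ | 1 |
| $0.240<\varepsilon<0.26$ | 2 |
| $0.318<\varepsilon<1/3$ | 3 or 4 |
| $1/3\le\varepsilon<1/2$ | between 3 and 10 |

In the first row, necessity is just the requirement of $k$ observations for $k$ unknowns.

## 6. Concluding Remarks

For normal covariates and $p\ge 2k^2$, we have matched a polynomial-time estimator with statistical query and low-degree lower bounds at every contamination level below $1/2$, apart from the thresholds themselves. With substantially fewer than $k^2$ observations, LAD already has the best breakdown point that statistical query algorithms can offer. A higher one costs additional powers of $k$.

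Three matters remain open. The constants $\varepsilon_m$ are characterized for every $m$, but we have a closed form only for $m=1$. The lower bounds are not reductions from a standard hardness assumption. Finally, we have not treated nonnormal covariates, and the lower bounds do not cover $p<2k^2$.

## Appendix

Write $P_n$ for the average over the sample.

**Lemma 1.** *Assume* (C1). *There is $B=B(m,\kappa)\ge1$ with the following property. Let $\eta\in(0,1)$, let $k',K\ge1$ be integers, and suppose that $n\ge C(m,\kappa,\eta)(k'^m+K)(\log p)^m$. Then, with probability at least $1-C/p$, both statements below hold.*

(a) *For every $\delta\ne0$ with at most $k'$ nonzero entries, $d=(\delta^T\hat\Sigma\delta)^{1/2}$ satisfies $(2\sqrt\kappa)^{-1}\le d/\|\delta\|\le2\sqrt\kappa$. The empirical law of $z_i=\mathbf x_i^T\delta/d$ is within $\eta$ of $\Phi$ in Kolmogorov distance, and $P_nz^{2m}\le B$.*

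(b) *For all $1\le l\le m$ and all $a\in[-1,1]^n$, any $K$ entries of $n^{-1}\sum_ia_iW_l(\mathbf x_i;\hat\Sigma)$ have Euclidean norm at most $B$.*

It is essential that $B$ does not depend on $\eta$, $k'$ or $K$.

**Proof.** (a) Scale $\delta$ so that $\delta^T\Sigma\delta=1$. Apply the Vapnik–Chervonenkis inequality and the usual bound for sample covariance matrices (Vershynin (2018)) on each of at most $p^{k'}$ supports. With probability $1-C/p$, both $|d^2-1|$ and the Kolmogorov distance between $\Phi$ and the empirical law of $\mathbf x_i^T\delta$ are at most $C(k'\log p/n)^{1/2}$, uniformly in $\delta$. This gives the first two claims.

For fixed $\delta$, the quantity $(\sum_i|\mathbf x_i^T\delta|^{2m})^{1/(2m)}$ is a 1-Lipschitz function of a standard normal vector, with mean at most $C_mn^{1/(2m)}$. Gaussian concentration and a $1/2$-net on each support bound its supremum by
$$C_m\{n^{1/(2m)}+(k'\log p)^{1/2}\}\le2C_mn^{1/(2m)}.$$
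This gives the moment bound.

(b) First replace $\hat\Sigma$ by $\Sigma$, and write $W_l=W_l(\mathbf x;\Sigma)$. The largest norm in question is at most $\sup_GP_n|\langle G,W_l\rangle|$, where $G$ ranges over tensors with $\|G\|\le1$ and at most $K$ nonzero entries. By (2.3), $E\langle G,W_l\rangle^2\le l!\kappa^l$.

Let $r=\max(2,\log p)$, and let $\varsigma_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)) give
$$\Big\|\sup_G\big|(P_n-E)|\langle G,W_l\rangle|\big|\Big\|_{L_r}\le4\sqrt K\,\Big\|\max_{\mathbf j}\big|P_n\varsigma W_{l,\mathbf j}\big|\Big\|_{L_r},$$
where $\mathbf j$ runs over the $p^l$ entries.

Given the signs, each $P_n\varsigma W_{l,\mathbf j}$ is a polynomial of degree $l$ in normal variables, with second moment at most $l!\kappa^l/n$. By hypercontractivity (Janson (1997, Theorem 5.10)), its $L_r$ norm is at most $r^{l/2}$ times its $L_2$ norm. Since $p^{l/r}\le e^l$, the right side above is at most $C\{K(\log p)^l/n\}^{1/2}$. By Markov's inequality, with probability $1-m/p$ the claim holds for $\Sigma$ and all $l\le m$, with the bound $B_0=(m!\kappa^m)^{1/2}+1$.

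By (2.3), each entry of $W_l(\mathbf x;\hat\Sigma)-W_l(\mathbf x;\Sigma)$ is a linear combination of boundedly many terms. Each term is a product of $g\ge1$ entries of $\Sigma-\hat\Sigma$ and one entry of $W_{l-2g}(\mathbf x;\Sigma)$. With probability $1-1/p$, all entries of $\Sigma-\hat\Sigma$ are at most $C(\log p/n)^{1/2}$ in absolute value. Hence passing to $\hat\Sigma$ changes any $K$ entries of the weighted average by at most $CB_0(K\log p/n)^{1/2}\le1$ in norm. □

The next lemma shows that an adversary with a budget below $\varepsilon_m$ always leaves a trace of order at most $m$.

**Lemma 2.** *Let $\varepsilon<\varepsilon_m$ and $B<\infty$. For all sufficiently small $\eta>0$ the following holds. Suppose that the law of $Z$ is within $\eta$ of $\Phi$ in Kolmogorov distance, that $EZ^{2m}\le B$, and that*
$$P\{|Y-Z|>\eta(1+|Z|)\}\le\varepsilon.$$
*Then $|E\tanh^j(Y)H_l(Z)|\ge\eta$ for some $1\le j\le1/\eta$ and $1\le l\le m$.*

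**Proof.** Otherwise there are counterexamples $(Z_\eta,Y_\eta)$ along a sequence $\eta\to0$. Along a subsequence, $(Z_\eta,\tanh Y_\eta)$ converges in law to a pair $(Z,U)$, with $Z\sim N(0,1)$ and $|U|\le1$.

For each $a>0$, the set $\{(z,u):|u-\tanh z|>a(1+|z|)\}$ is open. Since $\tanh$ is 1-Lipschitz, this set has probability at most $\varepsilon$ once $\eta<a$, and hence also in the limit. Letting $a\to0$ gives $P(U\ne\tanh Z)\le\varepsilon$.

The variables $H_l(Z_\eta)$, $l\le m$, are bounded in $L_2$ and so are uniformly integrable. Therefore $EU^jH_l(Z)=0$ for all $j\ge1$, and this also holds for $j=0$. By the Weierstrass theorem, $E\{H_l(Z)\mid U\}=0$ for $1\le l\le m$.

Put $Y=\tanh^{-1}U$ if $|U|<1$, and $Y=0$ otherwise. Then $(Z,Y)$ is $m$-matched and $P(Y\ne Z)\le\varepsilon<\varepsilon_m$, a contradiction. □

**Proof of Theorem 1.** Take $B$ from Lemma 1. Take $\eta$ from Lemma 2, with $\eta\le(1/2-\varepsilon)/4$. Then set, in this order,
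$$\tau=\frac{\eta}{4(2\sqrt\kappa)^m},\qquad \gamma=\frac{\tau}{4B\sqrt\kappa},\qquad \xi=\frac{\tau^2}{8\kappa B^2},\qquad J=\left\lceil\frac{B^2}{\tau^2}\right\rceil,$$
$$k_1=k+\left\lceil\frac{16k}{\xi^2}\right\rceil,\qquad k'=k+k_1,\qquad K=\left\lceil\frac{B^2k'^m}{4\tau^2}\right\rceil .$$
If a tensor has fewer than $K$ entries, or a matrix has fewer than $J$ singular vectors, we use them all. When $n\ge C(k\log p)^m$, Lemma 1 applies, and we work on its event. The rest of the argument is deterministic.

Every candidate $b$ has at most $k_1$ nonzero entries, so $\delta=\beta-b$ has at most $k'$. For $\delta\neq0$, define $d$ and $z_i$ as in Lemma 1. By (C2),
$$|r_i-dz_i|\le\sigma\quad\text{for all but at most }\varepsilon n\text{ indices}. \tag{A.1}$$

*Step 1: the median residual.* Choose $a>1$ such that $2\Phi(1/a)-1\le\eta$ and $2\Phi(-a)\le\eta$. By Lemma 1(a), each of the events $|z_i|\le1/a$ and $|z_i|>a$ has frequency at most $3\eta$. Since $\varepsilon+3\eta<1/2$, (A.1) gives $d/a-\sigma\le\operatorname{med}(b)\le ad+\sigma$. With $C_1=2a\sqrt\kappa$, it follows that
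$$\|\delta\|/C_1-\sigma\le\operatorname{med}(b)\le C_1\|\delta\|+\sigma. \tag{A.2}$$
This is also true when $\delta=0$.

The derivation of (A.2) uses only $\varepsilon<1/2$ and Lemma 1(a) with $m=1$. It therefore proves the remark on least median of squares after Theorem 1.

Now choose $I$ and $L$ so that $(1+\eta)^I\ge8C_1\sqrt\kappa$ and $C_1^2(1-\xi/4)^L\le1/2$.

*Step 2: one screening step.* Let $C_2=\max(2C_1,2\sqrt\kappa/\eta)$, and suppose that $\|\delta\|>C_2\sigma$. We show that some $b'\in\mathcal L(b)$ satisfies
$$\|b'-\beta\|\le(1-\xi/4)\|\delta\|. \tag{A.3}$$

We have $\sigma\le\eta d$. By (A.2), $d/\operatorname{med}(b)$ lies between $(4C_1\sqrt\kappa)^{-1}$ and $4C_1\sqrt\kappa$. So one of the scales satisfies $d\le s\le(1+\eta)d$. For this scale, (A.1) gives
$$|r_i/s-z_i|\le\eta(1+|z_i|)$$
for all but at most $\varepsilon n$ indices.

Apply Lemma 2 to the empirical law of $(z_i,r_i/s)$. For some $j$ and $l$, the tensor (2.4) satisfies $|\langle T,(\delta/d)^{\otimes l}\rangle|\ge\eta$. With $w=\delta/\|\delta\|$, this gives $|\langle T,w^{\otimes l}\rangle|\ge4\tau$.

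Let $T'$ be the screened tensor. Lemma 1(b) holds for all bounded weights, so it applies to $T$ whatever the responses are. It gives $\|T'\|\le B$, and it shows that each discarded entry is at most $B/\sqrt K$ in absolute value. The absolute values of the entries of $w^{\otimes l}$ sum to at most $k'^{m/2}$. Hence
$$|\langle T',w^{\otimes l}\rangle|\ge4\tau-Bk'^{m/2}/\sqrt K\ge2\tau .$$

Let $M$ be the matrix form of $T'$, with singular values $\lambda_g$ and left singular vectors $u_g$. Then
$$\sum_g\lambda_g^2\langle u_g,w\rangle^2=\|M^Tw\|^2\ge4\tau^2,\qquad\sum_g\lambda_g^2\le B^2 .$$
The terms with $\lambda_g<\tau$ contribute at most $\tau^2$ to the first sum, and at most $J$ singular values are $\tau$ or larger. So one of the $J$ leading vectors $u$ satisfies $\langle u,w\rangle\ge\tau/B$, after a change of sign if necessary.

The ratio $\gamma s/\|\delta\|$ lies in $[\tau/(8\kappa B),\,\tau/B]$. Therefore $\tilde b=b+\gamma su$ satisfies
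$$\|\tilde b-\beta\|^2\le\|\delta\|^2-2\gamma s\|\delta\|\tau/B+\gamma^2s^2\le(1-\xi)\|\delta\|^2 .$$

It remains to account for $\Pi$, which changes nothing if $k_1\ge p$. Otherwise, let $S$ be the support of $\beta$ and $F$ the set of coordinates kept by $\Pi$. Then
$$\Pi(\tilde b)-\beta=(\tilde b-\beta)_{F\cup S}-\tilde b_{S\setminus F}.$$
The set $F\setminus S$ has at least $k_1-k$ elements. On it $\tilde b=\tilde b-\beta$, and each of these entries is at least as large in absolute value as every entry outside $F$. Thus
$$\|\tilde b_{S\setminus F}\|\le\{k/(k_1-k)\}^{1/2}\|\tilde b-\beta\|\le(\xi/4)\|\tilde b-\beta\| .$$
Since $(1+\xi/4)(1-\xi)^{1/2}\le1-\xi/4$, the candidate $b'=\Pi(\tilde b)$ satisfies (A.3).

*Step 3: one round.* The list $\mathcal L(b)$ contains $b$. So, by (A.3), the list formed in round $t$ has a member $b'$ with
$$\|b'-\beta\|\le\max\{C_2\sigma,\ (1-\xi/4)^L\|\hat\beta^{(t-1)}-\beta\|\}.$$
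Since $\operatorname{med}(\hat\beta^{(t)})\le\operatorname{med}(b')$, two applications of (A.2) give
$$\|\hat\beta^{(t)}-\beta\|\le C_1^2\|b'-\beta\|+2C_1\sigma\le\tfrac12\|\hat\beta^{(t-1)}-\beta\|+(C_1^2C_2+2C_1)\sigma .$$
Induction proves (2.5). The size of each list is bounded in terms of $m$, $\varepsilon$ and $\kappa$, which gives the running time. □

**Proof of Theorem 2.** Choose an $m$-matched pair with $P(Y\ne Z)<\varepsilon$. Truncate $Y$ at $\pm A$, with $A$ so large that this strict inequality persists. The pair remains $m$-matched, since (2.1) is preserved when $Y$ is replaced by a function of $Y$ and of independent randomness.

Under $P_v$, let $\mathbf x\sim N(0,I_p)$ and $Z=v^T\mathbf x$. Draw $Y$ from its conditional law given $Z$, and put
$$y=RY+e,$$
where $e$ is independent and uniform on $[-\sigma,\sigma]$. When $Y=Z$, we have $y=\mathbf x^T(Rv)+e$. Hoeffding's inequality then gives the assertion about (C2).

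Let $L_v=dP_v/dP_0$. The conditional density of $y$ given $Z$ is at most $1/(2\sigma)$, and it vanishes for $|y|>AR+\sigma$. Hence
$$E_0L_v^2\le1+AR/\sigma. \tag{A.4}$$

The Hermite expansion of $L_v$ is $\sum_{l\ge0}\zeta_l(y)h_l(v^T\mathbf x)$, where $\zeta_l(y)=E\{h_l(Z)\mid y\}$. Put $a_l=E\zeta_l^2$. Then $a_0=1$, $a_1=\dots=a_m=0$, and $a_l\le1$ for all $l$. Since $Eh_l(v^T\mathbf x)h_{l'}(v'^T\mathbf x)=I(l=l')(v^Tv')^l$,
$$E_0(L_v-1)(L_{v'}-1)=\sum_{l>m}a_l(v^Tv')^l. \tag{A.5}$$

(i) We follow the argument of Feldman et al. (2017). Choose a prime $\ell\in[p/(2k),p/k]$, so that $\ell\ge k$. Identify $k\ell$ of the coordinates with $\{1,\dots,k\}\times\mathbb F_\ell$. Consider the vectors in $\mathcal V$ supported on graphs of polynomials of degree at most $D$ over $\mathbb F_\ell$.

By (2.6), $D\le k/4$. These vectors therefore form a set $\mathcal V_0$ of size $\ell^{D+1}\ge\{p/(2k)\}^{D+1}$. Distinct members satisfy $0\le v^Tv'\le D/k$. For them, (A.5) is at most $2(D/k)^{m+1}\le1/(4n)$.

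Fix a query $f$, with mean $\mu_v$ under $P_v$ and $\mu_0$ under $P_0$. Let $\mathcal B$ be the set of $v\in\mathcal V_0$ for which $\mu_0$ is not a valid answer, and put $\Delta_v=|\mu_v-\mu_0|$. For $v\in\mathcal B$,
$$\operatorname{Var}_0f\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+\Delta_v\le2n\Delta_v^2 .$$
On the other hand, for suitable signs, (A.4) and (A.5) give
$$\sum_{v\in\mathcal B}\Delta_v=E_0\Big[(f-\mu_0)\sum_{v\in\mathcal B}\pm(L_v-1)\Big]\le(\operatorname{Var}_0f)^{1/2}\Big(|\mathcal B|\frac{AR}\sigma+\frac{|\mathcal B|^2}{4n}\Big)^{1/2}.$$
If $\mathcal B$ is nonempty, the last display forces $\operatorname{Var}_0f>0$. Combining the two displays yields $|\mathcal B|\le4nAR/\sigma$.

Let the oracle answer $\mu_0$ whenever that is valid, and $\mu_v$ otherwise. Fix the random choices of the algorithm. For all but at most $4AnqR/\sigma$ members of $\mathcal V_0$, it receives the same answers and returns the same output.

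Distinct members of $\mathcal V_0$ have different supports and are more than distance one apart. So that output is successful for at most one of them. Averaging over $v\in\mathcal V_0$ and over the random choices proves (i).

(ii) Let $\bar L$ be the likelihood ratio of the sample, averaged over $v\in\mathcal V$. Let $\bar L_D$ be its orthogonal projection in $L_2(P_0^n)$ onto the stated class of polynomials. By the Cauchy–Schwarz inequality, it suffices to bound $E_0\bar L_D^2-1$. The Hermite expansion gives
$$E_0\bar L_D^2=\sum_{l_1+\dots+l_n\le D}a_{l_1}\cdots a_{l_n}\,E(v^Tv')^{l_1+\dots+l_n},$$
where $v$ and $v'$ are independent and uniform on $\mathcal V$.

A nonzero term of total degree $g\ge1$ has at most $g/(m+1)$ nonzero indices. There are therefore at most $2^gn^{g/(m+1)}$ such terms.

Also $v^Tv'=N/k$, where $N$ is the overlap of the two supports. The $j$th factorial moment of $N$ is at most $(k^2/p)^j\le1$. Hence $EN^g$ is at most the number of partitions of a set of size $g$, which is at most $g^g$.

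Put $\theta=2Dn^{1/(m+1)}/k$, which is at most $1/2$ by (2.6). Then
$$E_0\bar L_D^2-1\le\sum_{g>m}\theta^g\le2\theta^{m+1}=2n(2D/k)^{m+1}.\qquad\square$$

**Proof of Proposition 1.** Let $\varrho_j$ be the correlation of the $j$th covariate with the uncontaminated response. Before contamination, $E\omega_j=\arcsin(\varrho_j)/(2\pi)$. Hoeffding's inequality for U-statistics gives $\max_j|\omega_j-E\omega_j|=o_P(\varrho)$. Replacing one response changes each $\omega_j$ by at most $1/n$. Since $1/(2\pi)>2/20$, part (i) follows.

For (ii), we may suppose that $\varrho_1=\varrho$. Replace responses one at a time, in decreasing order of $x_{i1}$, by $-M_0-x_{i1}$. Here $M_0$ is so large that the new values lie below all the original responses. Every pair involving a replaced response is then discordant for the first covariate.

Consider the time at which all rows with $x_{i1}>\Phi^{-1}(1-\alpha)$ have been replaced. At that time $\omega_1$ is a U-statistic, and its mean would be $\{(1-\alpha)^2-1\}/4\le-\alpha/4$ if $x_{i1}$ and $y_i$ were independent. A bivariate normal law with correlation $\varrho$ is within $O(\varrho)$ of independence in total variation. So the mean is at most $-\alpha/4+C'\varrho$.

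Take $\alpha=8C'\varrho$. With probability tending to one, $\omega_1$ changes sign within $2\alpha n$ replacements. Stop at the first time that $|\omega_1|\le1/n$.

The resulting responses are distinct and are independent of the inactive covariates. Each inactive $\omega_j$ thus has the null distribution of Kendall's statistic, so $P(|\omega_j|\le1/n)\to0$. By Markov's inequality, more than $(p-k)/2\ge d$ inactive covariates outrank the first one with probability tending to one. □

**Proof of Proposition 2.** The component of $\mathbf x$ orthogonal to $v$ is independent of $y$. Hence $E(\mathbf x\mid y)=vE(Z\mid y)=0$. Jensen's inequality, conditionally on $y$, gives $E\rho(y-\mathbf x^Tb)\ge E\rho(y)$. □

**Proof of Theorem 3.** *The value of $\varepsilon_1$.* Let $c=\sqrt{2\log2}$, so that
$$\int_0^cz\phi(z)\,dz=\int_c^\infty z\phi(z)\,dz. \tag{A.6}$$
A 1-matched pair has $E\{Z\operatorname{sgn}(Y)\}=0$. Therefore $E(|Z|;Y\ne Z)\ge E(|Z|;Y=Z)$, and so $E(|Z|;Y\ne Z)\ge E|Z|/2$. By (A.6), the least probable event with this property is $\{|Z|>c\}$. Thus $\varepsilon_1\ge2\Phi(-c)$.

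Conversely, put $Y=Z$ when $|Z|\le c$. When $|Z|>c$, give $Y$ the sign opposite to that of $Z$, and draw $|Y|$ independently from the density proportional to $y\phi(y)$ on $(0,c)$. By (A.6), the two contributions to $E(Z;Y\in dy)$ cancel. The pair is therefore 1-matched, and $\varepsilon_1=2\Phi(-c)$.

*Lower bounds for larger $m$.* We use the Christoffel function. Let $Q_r(y,z)=\sum_{j=0}^rh_j(y)h_j(z)$. For fixed $y$, the function $Q_r(y,z)^2/Q_r(y,y)$ is a nonnegative polynomial in $z$ of degree at most $2r$, with normal expectation one. Hence every $2r$-matched pair satisfies
$$E\{Q_r(Z,Z);\,Y=Z\}\le1. \tag{A.7}$$

For $r=1$, $Q_1(z,z)=1+z^2$. If $P(Y=Z)\ge0.74$, the left side of (A.7) is at least $1.48-2c_1\phi(c_1)>1.003$, where $c_1=\Phi^{-1}(0.87)$. Thus $\varepsilon_2\ge0.26$.

For $r=2$, $Q_2(z,z)=(3+z^4)/2\ge3/2$. Thus $\varepsilon_4\ge1/3$.

For $r=5$, write $u=z^2$. Then $Q_5(z,z)=15/8+ug(u)$, where
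$$g(u)=\frac{15}8-\frac{5u}4+\frac{3u^2}4-\frac{u^3}8+\frac{u^4}{120}.$$
On $[0,1]$ we have $g(u)\ge15/8-5u/4+5u^2/8\ge1$. For all $u$ we have $g(u)\ge15/8-5u/4+9u^2/32\ge35/72$. Hence $Q_5(z,z)\ge15/8+\min(z^2,0.48)$.

Let $c_2=\Phi^{-1}(3/4)$, so that $c_2^2<0.48$. If $P(Y=Z)\ge1/2$, the left side of (A.7) is at least
$$15/16+1/2-2c_2\phi(c_2)>1.008 .$$
Thus $\varepsilon_{10}\ge1/2$.

*The upper bound for $\varepsilon_2$.* Let $\pi_0$ and $\pi_1$ be the probability laws with density $|z^2-1|\phi(z)/\{2\phi(1)\}$ on $\{|z|<1\}$ and on $\{|z|>1\}$, respectively. The function $\psi(z)=z/(z^2-1)$ is one-to-one on each of these sets. We claim that the law of $\psi$ under $\pi_1$ dominates its law under $\pi_0$ in the convex order.

Both laws are symmetric and integrable. It therefore suffices to compare the means of $(\psi-s)_+$ for $s=y/(1-y^2)$ with $0<y<1$. Direct integration gives
$$\begin{aligned}2\phi(1)\int(\psi-s)_+\,d(\pi_1-\pi_0)&=\int_1^{1/y}\{z-s(z^2-1)\}\phi(z)\,dz-\int_y^1\{z-s(1-z^2)\}\phi(z)\,dz\\&=\frac{\phi(1)f(y^2)}{1-y^2},\end{aligned}$$
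where
$$f(u)=2(1-u)+ue^{(1-1/u)/2}-e^{(1-u)/2}.$$

We have $f(1)=f'(1)=0$ and $f(0+)=2-\sqrt e>0$. Moreover, $f''(e^{-t})$ has the sign of $3t-\sinh t$. So there is $u_0$ such that $f$ is convex on $[u_0,1]$ and concave on $(0,u_0]$. It follows that $f\ge0$, first on $[u_0,1]$ and then on $(0,u_0]$. This proves the claim.

By the theorem of Strassen (1965), two laws in convex order admit a martingale coupling. Hence there is a pair $(Y',Z')$ with marginals $\pi_0$ and $\pi_1$ such that $E\{\psi(Z')\mid Y'\}=\psi(Y')$.

Put $Y=Z$ when $|Z|\le1$. Otherwise draw $Y$ from the law of $Y'$ given $Z'=Z$. For every bounded measurable $G$,
$$E\{G(Y)(Z^2-1);|Z|>1\}=2\phi(1)EG(Y')=-E\{G(Y)(Z^2-1);|Z|\le1\},$$
$$E\{G(Y)Z;|Z|>1\}=2\phi(1)E\{G(Y')\psi(Y')\}=-E\{G(Y)Z;|Z|\le1\}.$$
Thus $(Z,Y)$ is 2-matched, and $P(Y\ne Z)=2\Phi(-1)$. □

## References

Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. *Proc. Conference on Learning Theory*.

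Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *Adv. Neural Inf. Process. Syst.* **28**.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Proc. Conference on Learning Theory*.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *Proc. International Conference on Learning Representations*.

Dalalyan, A. S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *Adv. Neural Inf. Process. Syst.* **32**.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proc. Conference on Learning Theory*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. Preprint.

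Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. *Adv. Neural Inf. Process. Syst.* **34**.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. IEEE Symposium on Foundations of Computer Science*.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157-184. Wadsworth, Belmont.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *Proc. ACM Symposium on Theory of Computing*, 85-94.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

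Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**, Article 8.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. *Adv. Neural Inf. Process. Syst.* **32**.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. *Proc. Symposium on Simplicity in Algorithms*. arXiv:1809.08055.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*, 1-50. Springer.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.* **40**, 1846-1877.

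Li, G., Peng, H. and Zhu, L. (2011). Nonconcave penalized M-estimation with a diverging number of parameters. *Statist. Sinica* **21**, 391-419.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Liu, L., Shen, Y., Li, T. and Caramanis, C. (2020). High dimensional robust sparse regression. *Proc. International Conference on Artificial Intelligence and Statistics*. arXiv:1805.11643.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**, 866-896.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Adv. Neural Inf. Process. Syst.* **27**.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79**, 871-880.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423-439.

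Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, M., Xu, W. and Tang, A. (2011). On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). *IEEE Trans. Inform. Theory* **57**, 7255-7278.
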